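# Optimal Bandit Rate Adaptation for Queues with Unknown Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a transmitter that serves a queue by choosing a rate in $[0,1]$ and observes only whether each transmission succeeded. Let $\varepsilon$ be the slack between the best throughput and the arrival rate. For i.i.d. channels, Wijewardena, Asgari and Neely (2025) proved a backlog lower bound of $\Omega(\varepsilon^{-2})$, but obtained only $O(\varepsilon^{-3}\log^{3.5}(1/\varepsilon))$ when $\varepsilon$ is unknown. We close this gap. A single policy, which is not told $\varepsilon$, keeps the expected backlog at $O(\varepsilon^{-2})$ at every time, with no logarithmic factor. The policy combines a safety budget with restarts, an idea from safety aware changepoint detection (Mukherjee, 2022). Its guarantee extends to multi-hop networks whose channels never stop changing. With $K$ links, at most $M$ of them active at once, the backlog is $O(M^2K/\varepsilon^2)$ provided that changepoints arrive at rate at most a small constant times $\varepsilon^3/(M^2K)$. We prove that both orders are optimal, even among policies that know $\varepsilon$.

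## 1 Introduction

Suppose a company operates a wireless camera that uploads its footage from a buffer. In each slot the camera picks a transmission rate. A low rate wastes the channel, and a rate above the current capacity delivers nothing. The camera sees only an acknowledgement, so it has to experiment, and every failed experiment leaves data in the buffer. The company does not know how much spare capacity the link has. A rate that works today may also fail next week. It wants one rule that keeps the buffer short for as long as the camera runs.

Wijewardena et al. (2025) formalized the stationary version of this problem. In slot $t$ the learner picks $r_t\in[0,1]$, and the queue evolves as
$$Q_{t+1}=\big(Q_t+A_t-r_t\,\mathbb 1\{r_t\le C_t\}\big)^+ .$$
The arrivals $A_t\in[0,1]$ and capacities $C_t\in[0,1]$ are i.i.d. with unknown laws. The only channel feedback is $\mathbb 1\{r_t\le C_t\}$. The slack is $\varepsilon=\max_r r\,\mathbb P(C_t\ge r)-\mathbb E A_t$. The table compares their bounds on the worst-case time-average backlog with ours.

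| | Known $\varepsilon$ | Unknown $\varepsilon$ | Lower bound |
|---|---|---|---|
| Wijewardena et al. (2025) | $O(\varepsilon^{-2}\log\frac1\varepsilon)$ | $O(\varepsilon^{-3}\log^{3.5}\frac1\varepsilon)$ | $\Omega(\varepsilon^{-2})$ |
| This paper | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-2})$ | |

Our approach starts from Mukherjee (2022), who studies bandits whose cumulative reward must keep pace with an unknown, changing baseline. There, exploration is allowed only while a safety budget is positive, and an alarm erases the history. A queue poses a similar task, with the arrivals as the baseline. We let a learner act only while its budget lasts, and we use the exhaustion of that budget as the changepoint alarm.

Three difficulties arise. **1)** Service offered to an empty queue cannot be saved. We must therefore control every time interval, which a regret bound counted from slot 1 does not do. **2)** The rates must be discretized at the unknown scale $\varepsilon$. A coarser grid may contain no stabilizing rate, and a finer one is too costly to explore. **3)** A failure is ambiguous. The grid may be too coarse, or the channel may have changed. Refining the grid after every failure leads to learners too slow to follow the changes.

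We obtain three results.

1) We prove that a learner which restarts both on exhausting its budget and on repaying it has a false alarm probability proportional to its expected running time. This removes all logarithms of $1/\varepsilon$ (Theorem 1).

2) We share a budget among grids of different resolutions. This gives the optimal backlog without knowledge of the slack, the horizon or the changepoints, in general multi-hop networks (Theorem 2 and Corollary 1).

3) We prove matching lower bounds on the backlog and on the spacing of changepoints needed for stability, for all $M$ and $K$ (Theorem 3).

## 2 Related Works

Two lines of research bear on this paper: 1) learning in queues, and 2) budgets and restarts in sequential decisions.

Queues with finitely many unknown servers were studied by Krishnasamy et al. (2021) and Stahlbuhk et al. (2021). Freund et al. (2023) obtain time-average backlog $\tilde O(1/\varepsilon)$ in stationary networks, and name non-stationarity as a direction for future work. Lee and Kim (2026) give a parameter-free policy for one queue and finitely many channels, which falls back on a robust learner during troublesome busy periods. For changing service rates, Yang et al. (2023) and Nguyen and Modiano (2023) use a discount factor or frame length chosen according to the slack. Huang et al. (2023) and Dai and Huang (2024) feed queue-weighted losses to an adversarial learner, as we do. They require a reference policy with path length $o(\sqrt T)$, which excludes changes at a positive rate. None of these works treats a continuum of rates with acknowledgement feedback. Combes et al. (2014) study throughput regret for finitely many rates. The closest work is Wijewardena et al. (2025), and we know of no improvement on its bounds.

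The safety budget is due to Wu et al. (2016). Mukherjee (2022) combined it with restarts triggered by changepoint detection. We borrow that design but use none of its theorems. Our detector repeats a sequential test as in Page (1954), with the triangular boundary of Anderson (1960). Dividing effort among unknown scales recalls universal restarts (Luby et al., 1993) and regret balancing (Abbasi-Yadkori et al., 2020). Between restarts we use backpressure weights (Tassiulas and Ephremides, 1992), mirror descent with the square-root potential (Audibert et al., 2014), and a shifted loss estimate (Zimmert et al., 2019). Our lower bound adapts the pricing construction of Kleinberg and Leighton (2003) and the averaging argument of Auer et al. (2002).

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $|I|$ for the number of slots in an interval $I$. Vector inequalities and positive parts are coordinatewise. The notation $O(\cdot)$ hides only universal constants. The $\sigma$-field $\mathcal F_t$ contains everything up to the end of slot $t$, including variables hidden from the learner.

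## 3 Rate Adaptation with Known Slack

A network has $K$ links and $N\le K$ queues, with $Q_1=0$. Link $k$ has a direction $v_k\in\mathbb R^N$. It equals $e_{i'}-e_i$ if the link carries data from queue $i$ to queue $i'$, and $-e_i$ if the data leaves the network. A known family specifies which sets of links may be active together. This family contains all singletons, is closed under taking subsets, and has sets of size at most $M\le K$. We put
$$H:=M^2K .$$

An *action* is a rate vector $r\in[0,1]^K$ whose support belongs to the family. In slot $t$ the capacities are $C_t\in[0,1]^K$ and the arrivals are $A_t\ge0$, with $\|A_t\|\le\sqrt H$. This includes all $A_t\in[0,1]^N$. Action $r$ changes the queues by
$$\Delta_t(r):=A_t+\sum_{k}r_k\,\mathbb 1\{r_k\le C_{t,k}\}\,v_k,\qquad \|\Delta_t(r)\|\le3\sqrt H .$$
A link sends less if its source runs out of data. Our policies only use links whose source holds more than $M$, so for them $Q_{t+1}=Q_t+\Delta_t(r_t)$ exactly.

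The learner observes the queues and the acknowledgements of active links. Given $\mathcal F_{t-1}$, its random action is independent of $(A_t,C_t)$. Apart from this, the environment may depend on the past arbitrarily. For a distribution $\pi$ over actions, $\Delta_t(\pi)$ is the $\pi$-average of $\Delta_t(r)$.

**Assumption 1 (Slack).** For some $\varepsilon\in(0,1]$ there are $\mathcal F_{t-1}$-measurable distributions $\pi_t$ over actions, and $\mathcal F_t$-measurable vectors $\xi_t$ with $\|\xi_t\|\le\sqrt{H/\varepsilon}$, such that for all $t$,
$$\mathbb E[\Delta_t(\pi_t)+\xi_t-\xi_{t-1}\mid\mathcal F_{t-1}]\le-\varepsilon\mathbf 1 .$$

With $\xi_t=0$ this is the usual slack condition. The term $\xi_t$ allows short fluctuations such as Markov fading. We call $t$ a *changepoint* if $\pi_t\ne\pi_{t-1}$, and write $G(I)$ for the number of changepoints in $I$. A change of the channel under which the same $\pi_t$ still works is not counted.

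**Assumption 2 (Rate of changepoints).** There are $\sigma,\nu\ge0$ such that, for every interval $I$ and every $z\ge0$,
$$\mathbb P\big(G(I)>\sigma+\nu|I|+z\big)\le e^{-z}.$$

This is the burstiness condition of Yaron and Sidi (1993). Changepoints at least $L$ slots apart satisfy it with $\sigma=1$ and $\nu=1/L$. Changepoints occurring independently with probability $\nu/2$ per slot satisfy it with $\sigma=0$, by a Chernoff bound.

### 3.1 Safe Block Restart Algorithm

The Safe Block Restart (SBR) algorithm runs at a *level* $j\ge1$, with parameters
$$\gamma_j=2^{-j},\qquad \kappa_j=\sqrt{2^jH},\qquad h_j=2^{18}\,4^jH,\qquad n_j=h_j/\gamma_j,\qquad \eta_j=8\kappa_j/h_j .$$
We omit the subscript when the level is fixed.

An *arm* is a pair $a=(k,\rho)$, where $k$ is a link and $\rho\in(0,1]$ is a multiple of $\gamma/M$. A set of arms is feasible if its links are distinct and may be active together. Let $\mathcal X$ be the convex hull of the indicator vectors of feasible sets. There are $KM/\gamma$ arms, so Cauchy–Schwarz gives $\sum_a\sqrt{x_a}\le\kappa$ on $\mathcal X$. We use the potential and Bregman divergence
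$$\psi(x)=-2\sum_a\sqrt{x_a},\qquad B(x',x)=\sum_a\frac{(\sqrt{x'_a}-\sqrt{x_a})^2}{\sqrt{x_a}} .$$

The queues enter through the weights
$$q_t=(Q_t-M\mathbf 1)^+,\qquad w_t=\frac{q_t}{\max\{\|q_t\|,h\}},\qquad g_{t,k}=\big(-\langle w_t,v_k\rangle\big)^+\in[0,1].$$
Arm $a=(k,\rho)$ has reward $y_{t,a}=g_{t,k}\,\rho\,\mathbb 1\{\rho\le C_{t,k}\}\in[0,1]$. If a selected arm has $g_{t,k}=0$, its link stays silent and its reward is known to be zero. If $g_{t,k}>0$, the source of link $k$ holds more than $M$. When the set $S_t$ is selected, the observed loss is
$$\ell_t:=\langle w_t,Q_{t+1}-Q_t\rangle-(1-\|w_t\|)=\langle w_t,A_t\rangle-\sum_{a\in S_t}y_{t,a}-(1-\|w_t\|). \tag{1}$$

**Algorithm 1: One block of SBR at level $j$**

1. Erase the history. Set $x=\arg\min_{\mathcal X}\psi$ and set the safety budget to $Z=h$.
2. For $m=1,2,\dots$, with $t$ the current slot:
   - Draw a feasible set $S_t$ with $\mathbb P(a\in S_t)=x_a$. Transmit on its arms that have $g_{t,k}>0$.
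   - Set $\hat c_{t,a}=(1-y_{t,a})\mathbb 1\{a\in S_t\}/x_a-1$ for every arm $a$.
   - Update $x\leftarrow\arg\min_{x'\in\mathcal X}\{\eta\langle\hat c_t,x'\rangle+B(x',x)\}$ and $Z\leftarrow Z-\ell_t-2\gamma$.
   - If $Z\ge h-\gamma m$, end the block **quietly**. Otherwise, if $Z\le0$, end it with an **alarm**.

SBR repeats such blocks forever. The two boundaries meet at $m=n$, so the length $\tau$ of a block is at most $n$.

### 3.2 Changepoint Detection

Let $j^*$ be the least level with $4\gamma_j\le\varepsilon$, and write $h_*=h_{j^*}$ and $n_*=n_{j^*}$. Since $\gamma_{j^*}>\varepsilon/8$,
$$h_*\le2^{24}H/\varepsilon^2,\qquad n_*\le2^{27}H/\varepsilon^3. \tag{2}$$
An alarm is *false* if its block contains no changepoint. The main property of the detector, proved in Lemma 1, is that at level $j^*$,
$$\mathbb P(\text{false alarm})\le \mathbb E[\tau]/(64n_*).$$

The factor $\mathbb E[\tau]$ matters because blocks can be very short, and a constant error probability per block would allow too many false alarms per slot. The quiet restart is what provides this factor. While a block continues, the learner has not run ahead of its target. This prevents it from abandoning the arms used by $\pi_t$, and so bounds the variance of its estimates without forced exploration.

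### 3.3 Backlog Analysis for SBR

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\nu\le2^{-31}\varepsilon^3/H$. Fix $t\ge1$ and $\delta\in(0,1)$, and put $\Lambda=2+\sigma+\log(1/\delta)$. With probability at least $1-\delta$, SBR at level $j^*$ satisfies*
$$\|Q_t\|=O\!\left(\frac{H}{\varepsilon^2}\,\Lambda\right).$$

The proof is in Appendix A.2. The factor $H/\varepsilon^2$ is the cost of one alarm. The factor $\Lambda$ bounds the number of recent alarms whose cost has not yet been worked off. Neither depends on $t$.

## 4 Rate Adaptation with Unknown Slack

When $\varepsilon$ is unknown, so is $j^*$. The Safe Multiscale Restart (SMR) algorithm proceeds in stages. In a stage with index $J$, the levels $1,\dots,J$ take turns, starting from the coarsest grid. A level keeps its turn while a second budget, its *credit*, is nonnegative. Alarms consume credit and elapsed time restores it. The credit of level $j$ is capped at $\beta_{J-j}$, where
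$$\beta_k:=4^k/(k+1)^2 .$$

This sequence is nondecreasing and serves two purposes. First, $\sum_{j\le J}h_j\beta_{J-j}\le2h_J$, so all levels together can lose only $O(h_J)$ in a stage. Second, the credit of level $j^*$ grows rapidly with $J$. If bad luck or a burst of changes raises the index too far, the correct level becomes very hard to dismiss, and the index falls again.

**Algorithm 2: Safe Multiscale Restart (SMR)**

Start with $J=1$. A stage with index $J$ runs as follows.

1. Set $j=1$ and $\Gamma=\beta_{J-1}$.
2. Run one block at level $j$. With $\tau$ its length, update
$$\Gamma\leftarrow\min\big\{\beta_{J-j},\ \Gamma+\tau/(4n_j)-\mathbb 1\{\text{alarm}\}\big\}.$$
3. If $\Gamma<0$, *dismiss* level $j$: if $j=J$, start a new stage with index $J+1$, and otherwise increase $j$ by one and set $\Gamma=\beta_{J-j}$.
4. If the stage has lasted at least $216\,n_J$ slots, start a new stage with index $\max\{J-1,1\}$. Otherwise return to line 2.

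### 4.1 Backlog Analysis for SMR

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\nu\le2^{-31}\varepsilon^3/H$. Fix $t\ge1$ and $\delta\in(0,1)$, and put $\Lambda=2+\sigma+\log(1/\delta)$. With probability at least $1-\delta$, SMR satisfies*
$$\|Q_t\|=O\!\left(\frac{H}{\varepsilon^2}\,\Lambda\log^2\Lambda\right).$$
*Consequently,*
$$\sup_{t\ge1}\mathbb E\|Q_t\|=O\!\left(\frac{M^2K}{\varepsilon^2}\,(2+\sigma)\log^2(2+\sigma)\right).$$

The proof is in Appendix A.3. SMR takes only the network as input. Its bound exceeds that of Theorem 1 by a factor $\log^2\Lambda$, which is independent of $\varepsilon$, $M$, $K$ and $t$. Part (a) of the next corollary closes the gap left by Wijewardena et al. (2025).

**Corollary 1 (Single link).** *Let $N=K=M=1$ and run SMR.*

*(a) In an i.i.d. environment with slack $\varepsilon$, $\sup_t\mathbb EQ_t=O(\varepsilon^{-2})$. The time-average expected backlog obeys the same bound at every horizon.*

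*(b) The same holds in a piecewise i.i.d. environment whose segments have slack at least $\varepsilon$ and length at least $2^{31}\varepsilon^{-3}$.*

*(c) Let $(A_t,C_t)$ be a function of the state $\omega_t$ of a finite irreducible Markov chain with kernel $P$. For some rate $r$, write $\Delta_t(r)=f(\omega_t)$, and suppose that $f$ has stationary mean $\bar f\le-\varepsilon$. If $\phi$ solves $\phi-P\phi=f-\bar f$, then $\sup_t\mathbb EQ_t=O(\varepsilon^{-2}+\|\phi\|_\infty^4)$.*

Our last result shows that neither order in Theorem 2 can be improved.

**Theorem 3 (Lower Bound).** *Let $1\le M\le K$ and $0<\varepsilon\le2^{-9}$. There is a network with one queue in which the following holds for every policy, including policies that know $\varepsilon$.*

*(a) Some i.i.d. environment satisfying Assumption 1 has $\sup_t\mathbb EQ_t\ge2^{-25}H/\varepsilon^2$.*

*(b) Some piecewise i.i.d. environment satisfying Assumption 1, with changepoints at least $2^{-24}H/\varepsilon^3$ apart, has $\limsup_t\mathbb EQ_t/t\ge\varepsilon/2$.*

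The proof is in Appendix A.6. For bounded $\sigma$, the worst-case backlog is therefore $\Theta(M^2K/\varepsilon^2)$. The largest rate of changepoints that can always be tolerated is $\Theta(\varepsilon^3/(M^2K))$. SMR attains both for all $\varepsilon$ at once.

## 5 Conclusion and Future Works

We showed that not knowing the slack costs only a constant factor in bandit rate adaptation, both in the backlog and in the tolerable rate of change. Our results are theoretical, and the constants are far too large for direct use. Three questions remain. We do not know whether the factor $\log^2\Lambda$ is necessary. Our bounds are tight in the Euclidean norm, and passing to the sum of the queues may lose a factor $\sqrt N$. Finally, SMR keeps restarting in stationary environments, and it would be useful to combine its guarantee with a smaller long-run backlog on easy channels.

## A Appendix

Put $\Phi_t=\|q_t\|$, so that $\|Q_t\|\le\Phi_t+\sqrt H$. Let $R_j(I)$ be the number of level-$j$ blocks that lie inside $I$ and end with an alarm. Define the *excess* of alarms by
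$$X_j(I):=R_j(I)-\frac{|I|}{4n_j}.$$
Lemmas 1–4 are stated and proved in Appendix A.5.

### A.1 Mirror Descent Tools

The following inequality is standard. We include its proof.

**Proposition 1.** *Number the slots of a block $1,2,\dots$, and let $x_t$ be the iterate used in slot $t$. For every $\theta\in\mathcal X$ and $0\le m\le\tau$,*
$$\sum_{t\le m}\langle\hat c_t,x_t-\theta\rangle\le\frac{2\kappa-B(\theta,x_{m+1})}{\eta}+\sum_{t\le m}\zeta_t,\qquad \zeta_t:=2\eta\sum_ax_{t,a}^{3/2}\,\hat c_{t,a}^2 .$$
*Given $\mathcal F_{t-1}$, we have $\mathbb E\hat c_{t,a}=-\mathbb Ey_{t,a}$, $\ \mathbb E\hat c_{t,a}^2\le1/x_{t,a}$ and $\mathbb E\zeta_t\le2\eta\kappa$.*

*Proof.* The set $\mathcal X$ contains a strictly positive point, and $\psi$ has infinite slope at zero. Hence all iterates are strictly positive. First-order optimality gives $B(\theta,x_1)\le\psi(\theta)-\psi(x_1)\le2\kappa$ and
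$$\eta\langle\hat c_t,x_t-\theta\rangle\le B(\theta,x_t)-B(\theta,x_{t+1})+\big[\eta\langle\hat c_t,x_t-x_{t+1}\rangle-B(x_{t+1},x_t)\big].$$
Fix an arm $a$. Write $x=x_{t,a}$, $\ \sqrt{x_{t+1,a}}=(1-u)\sqrt x$ and $\lambda=\eta\hat c_{t,a}\ge-1/2$. The contribution of $a$ to the bracket is
$$2\lambda xu-u^2\sqrt x\,(1+\lambda\sqrt x)\le2\lambda xu-\tfrac12u^2\sqrt x\le2\lambda^2x^{3/2}.$$
Summing over $a$ and $t$ proves the first claim.

Now condition also on $C_t$, and write $y=y_{t,a}$. Then $\hat c_{t,a}$ has mean $-y$ and second moment $(1-y)^2(1/x-1)+y^2\le1/x$. The bound on $\mathbb E\zeta_t$ follows from $\sum_a\sqrt{x_{t,a}}\le\kappa$. ∎

### A.2 Proof of the Backlog Bound for SBR

**Step 1 (Last visit to a short queue).** Let $t\ge2$, and let $s<t$ be the last slot with $\Phi_s<h_*$. It exists because $\Phi_1=0$. Lemma 4 gives $\Phi_{s+1}\le2h_*$. If $I=[s+1,t-1]$ is empty, this bounds $\Phi_t$. Otherwise Lemmas 4 and 3 give
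$$\Phi_t\le2h_*+\sum_{i\in I}(\ell_i+\gamma_{j^*}/4)\le2h_*\big(X_{j^*}(I)+3\big).$$

**Step 2 (Bounding the excess).** Apply Lemma 2 at time $t-1$ with $p=1$ and $z=2\log(32/\delta)$. With probability at least $1-\delta$ we obtain $\Phi_t\le2h_*(\sigma+4+z)$. Together with (2), this proves Theorem 1. ∎

### A.3 Proof of the Backlog Bound for SMR

**Step 1 (Meaning of the credit).** Consider the turn of level $j$ in a stage with index $J$, and put $D=\beta_{J-j}-\Gamma$. Initially $D=0$, and each block updates
$$D\leftarrow\big(D+\mathbb 1\{\text{alarm}\}-\tau/(4n_j)\big)^+ .$$
Thus $D$ is the largest excess among the strings of consecutive blocks of this turn that end with the latest block, the empty string included. Dismissal therefore produces an interval with $X_j>\beta_{J-j}$.

One block raises $D$ by at most one, so $D\le\beta_{J-j}+1$ throughout the turn. Trimming incomplete blocks from an interval can only increase its excess. Hence every interval $I$ inside the turn has $X_j(I)\le\beta_{J-j}+1$.

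**Step 2 (Loss within a stage).** Let $I$ lie in a stage with index $J$. Split $I$ among the turns, and apply Lemma 3 to each part, using $\gamma_J\le\gamma_j$. This gives
$$\sum_{t\in I}\Big(\ell_t+\frac{\gamma_J}2\Big)\le\sum_{j\le J}2h_j(\beta_{J-j}+3)\le2h_J\Big(\frac{\pi^2}6+4\Big)\le12h_J. \tag{3}$$

**Step 3 (The index bounds the backlog).** Let the stage start in slot $t_0$, and let $t$ be a slot of the stage or the first slot after it. We claim that
$$\Phi_t\le\max\Big\{14h_J,\ \Phi_{t_0}+12h_J-\frac{\gamma_J}{4}(t-t_0)\Big\}. \tag{4}$$
If $\Phi_s\ge h_J$ for all $s\in[t_0,t-1]$, then Lemma 4 and (3) give the second term. Otherwise take the last $s\in[t_0,t-1]$ with $\Phi_s<h_J$. Then $\Phi_{s+1}\le2h_J$, and the same argument started at $s+1$ gives the first term.

We now show by induction that every stage starts with $\Phi_{t_0}\le56h_J$. This holds for the first stage. If it holds for some stage, then (4) gives $\Phi_t\le68h_J\le56h_{J+1}$, which covers a move to index $J+1$. If the stage ends through line 4, then $t-t_0\ge216n_J$ at the start of the next stage. In that case (4) gives $\Phi_t\le14h_J\le56h_{\max\{J-1,1\}}$.

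Writing $J_t$ for the index in slot $t$, we conclude that on every sample path,
$$\Phi_t\le68\,h_{J_t}. \tag{5}$$

**Step 4 (Tail of the index).** Suppose that $J_t>j^*+k$ for some $k\ge0$. Consider the last stage that ended with an upward move before slot $t$, and write its index as $j^*+i$. Since that move, the index has fallen by one at each stage boundary. Hence $i\ge k$.

A stage with index $J$ lasts at most $217n_J$ slots. The number of slots from the start of that stage through $t$ is therefore at most
$$217\,n_{j^*+i}\Big(1+8+1+\tfrac18+\tfrac1{64}+\cdots\Big)=2201\cdot8^i\,n_* .$$
Level $j^*$ was dismissed in that stage. By Step 1, some interval ending within these slots has $X_{j^*}>\beta_i$. If $\beta_k\ge\sigma+1$, then Lemma 2 and a union bound over $i$ give
$$\mathbb P(J_t>j^*+k)\le\sum_{i\ge k}32\cdot2201\cdot8^i\,e^{-(\beta_i-\sigma-1)/2}\le c_1e^{\sigma/2-\beta_k/4}.$$
Here $c_1=32\cdot2201\sqrt e\,\sum_{i\ge0}8^ie^{-\beta_i/4}$ is a finite universal constant.

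**Step 5 (Choice of $k$).** Take the least $k$ with $\beta_k\ge2\sigma+4\log(c_1/\delta)$. The probability above is then at most $\delta$. Since $\beta_k\le4\beta_{k-1}$, we have $\beta_k=O(\Lambda)$. Hence $k=O(\log\Lambda)$ and $4^k=O(\Lambda\log^2\Lambda)$. By (5), $\Phi_t\le68\cdot4^kh_*$ with probability at least $1-\delta$. Now (2) gives the first claim of Theorem 2, and integrating the tail gives the second. ∎

### A.4 Proof of Corollary 1

Here $H=1$. For (a), let $\pi_t$ be the point mass at the best rate, and take $\xi_t=0$ and $\sigma=\nu=0$. For (b), use the best rate of each segment, with $\sigma=1$ and $\nu=2^{-31}\varepsilon^3$.

For (c), let $\pi_t$ be the point mass at $r$, and put $\xi_t=(P\phi)(\omega_t)$ and $\xi_0=\mathbb E[\phi(\omega_1)\mid\mathcal F_0]$. Then $f(\omega_t)+\xi_t=\bar f+\phi(\omega_t)$, whose conditional mean is $\bar f+\xi_{t-1}$. Assumption 1 therefore holds with slack $\min\{\varepsilon,\|\phi\|_\infty^{-2}\}$ and no changepoints. In each case Theorem 2 applies. ∎

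### A.5 Support Lemmas

#### A.5.1 Probability of a False Alarm

**Lemma 1.** *Under Assumption 1, a block at level $j^*$ satisfies $\mathbb P(\text{false alarm})\le\mathbb E[\tau]/(64n_*)$, where both sides are conditional on the past at the start of the block.*

*Proof.* Drop the level subscript and number the slots of the block $1,2,\dots$. Since $4\gamma\le\varepsilon\le1$, each of $\sqrt H$, $M$ and $\|\xi_t\|$ is at most $\kappa/2$. Put $L_m=\sum_{t\le m}(\ell_t+\gamma)$. The stopping rule implies that $L_m\ge0$ for $0\le m<\tau$, and that $L_\tau\ge h-\gamma\tau$ at an alarm.

**Step 1 (Rounding the reference).** Draw an action from $\pi_1$ and round each rate down to a multiple of $\gamma/M$. Let $\theta\in\mathcal X$ be the mean indicator vector of the resulting set of arms. Rounding down preserves success, so it loses at most $\gamma/M$ of service on each of at most $M$ links. Since $-\langle w_t,v_k\rangle\le g_{t,k}$ and $g_{t,k}\in[0,1]$,
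$$\langle w_t,A_t\rangle-\langle\theta,y_t\rangle\le\langle w_t,\Delta_t(\pi_1)\rangle+\gamma. \tag{6}$$

**Step 2 (Mean and variance of one slot).** Define
$$u_t:=\ell_t-\langle\hat c_t,x_t-\theta\rangle+\langle w_t,\xi_t-\xi_{t-1}\rangle .$$
By (1) and the definition of $\hat c_t$,
$$u_t=\langle w_t,A_t+\xi_t-\xi_{t-1}\rangle-(1-\|w_t\|)+\Big(\sum_ax_{t,a}-|S_t|\Big)+\langle\hat c_t,\theta\rangle .$$
As long as $\pi_t=\pi_1$, Assumption 1 and (6) give
$$\mathbb E[u_t\mid\mathcal F_{t-1}]\le-\varepsilon\langle w_t,\mathbf 1\rangle-(1-\|w_t\|)+\gamma\le-\varepsilon+\gamma\le-3\gamma .$$
Here we used $w_t\ge0$ and $\|w_t\|\le\min\{1,\langle w_t,\mathbf 1\rangle\}$.

By Minkowski's inequality and Proposition 1, the conditional standard deviation of $u_t$ is at most
$$2\kappa+\sum_a\frac{\theta_a}{\sqrt{x_{t,a}}}\le4\kappa+B(\theta,x_t). \tag{7}$$
The last inequality uses $B(\theta,x)=\sum_a(\theta_a/\sqrt{x_a}-2\sqrt{\theta_a}+\sqrt{x_a})$.

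**Step 3 (Budget inequality).** The vector $w_t$ is the projection of $q_t/h$ onto the unit ball, so $\|w_{t+1}-w_t\|\le3\sqrt H/h$ within the block. Summation by parts gives
$$\Big|\sum_{t\le m}\langle w_t,\xi_t-\xi_{t-1}\rangle\Big|\le\kappa+\frac{m\kappa^2}{h}\le\frac h4+\gamma m .$$
Let $U_m=\sum_{t\le m}(u_t-\mathbb E[u_t\mid\mathcal F_{t-1}])$ and $W_m=\sum_{t\le m}\zeta_t$. Combine the last display with Step 2, Proposition 1 and $2\kappa/\eta=h/4$. For every $m\le\tau$ with $\pi_1=\dots=\pi_m$, and also for $m=0$, we obtain
$$L_m+\frac{B(\theta,x_{m+1})}{\eta}\le\frac h2-\gamma m+U_m+W_m. \tag{8}$$

**Step 4 (Stopping).** Let $\tau'$ be the first $m\ge1$ at which $m=\tau$, or $\pi_{m+1}\ne\pi_m$, or $U_m+W_m\ge h/2$. This is a bounded stopping time, because $\pi_{m+1}$ is $\mathcal F_m$-measurable.

For $m\le\tau'$ we have $L_{m-1}\ge0$ and $U_{m-1}+W_{m-1}<h/2$. Then (8) gives $B(\theta,x_m)\le\eta h=8\kappa$, and (7) bounds the conditional variance of $u_m$ by $144\kappa^2$. Optional stopping gives
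$$\mathbb EU_{\tau'}^2\le144\kappa^2\,\mathbb E\tau,\qquad \mathbb EW_{\tau'}\le\frac{16\kappa^2}{h}\,\mathbb E\tau .$$

At a false alarm, (8) forces $U_\tau+W_\tau\ge h/2$, and therefore $U_{\tau'}+W_{\tau'}\ge h/2$. One of the two terms is then at least $h/4$. By the inequalities of Chebyshev and Markov,
$$\mathbb P(\text{false alarm})\le\frac{(2304+64)\kappa^2}{h^2}\,\mathbb E\tau=\frac{2368}{2^{18}}\cdot\frac{\mathbb E\tau}{n}\le\frac{\mathbb E\tau}{64n}.\qquad∎$$

#### A.5.2 Concentration of the Alarm Count

**Lemma 2.** *Let Assumptions 1 and 2 hold with $\nu\le2^{-31}\varepsilon^3/H$. Under either algorithm, for every slot $t$, integer $p\ge1$ and $z\ge0$,*
$$\mathbb P\big(X_{j^*}(I)>\sigma+1+z\text{ for some interval $I$ ending in }(t-pn_*,t]\big)\le32p\,e^{-z/2}.$$

*Proof.* Write $n=n_*$. By (2), $\nu\le1/(16n)$.

**Step 1 (A fixed interval).** Let $F(I)$ count the false alarms of level-$j^*$ blocks that start in a fixed interval $I$. For one such block, let $\chi$ be the indicator of a false alarm. Since $\tau\le n$,
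$$e^{\chi-\tau/(16n)}\le1-\frac{\tau}{32n}+2\chi .$$
By Lemma 1, the right side has conditional mean at most one. The product of the left sides over the successive blocks is thus a nonnegative supermartingale. These blocks have total length at most $|I|+n$. Markov's inequality gives, for $z'\ge0$,
$$\mathbb P\Big(F(I)>\frac{|I|+n}{16n}+z'\Big)\le e^{-z'}. \tag{9}$$

**Step 2 (All intervals).** Cut time into cells of $n$ slots, counting backwards from $t$. Slots before slot 1 carry no events. Given an interval $I$ as in the statement, let $I'$ be the union of the $m$ cells that meet it. Then $|I|\ge(m-2)n$. Every alarm is either false or has a changepoint in its block, so
$$G(I')+F(I')\ge R_{j^*}(I)>\sigma+z+\frac m4+\frac12 .$$
Put $z'=z/2+m/16$. Then either $G(I')>\sigma+m/16+z'$ or $F(I')>(m+1)/16+z'$. For a fixed $I'$, Assumption 2 and (9) bound the probability of this by $2e^{-z/2-m/16}$. There are at most $p$ choices for the last cell of $I'$, and $\sum_{m\ge1}e^{-m/16}\le16$. A union bound completes the proof. ∎

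#### A.5.3 Loss on an Interval

**Lemma 3.** *If every slot of an interval $I$ belongs to a level-$j$ block, then*
$$\sum_{t\in I}(\ell_t+\gamma_j/2)\le2h_j\big(X_j(I)+2\big).$$

*Proof.* Within a block, the partial sums $L_m=\sum_{t\le m}(\ell_t+\gamma)$ lie in $[0,h)$ for $m<\tau$. Since $\ell_t\le\sqrt H$, we also have $L_\tau\le2h$. Any contiguous part of a block therefore contributes at most $2h$ to $\sum(\ell_t+\gamma)$. A complete quiet block contributes at most zero. At most two blocks meet $I$ without lying inside it. Hence
$$\sum_{t\in I}(\ell_t+\gamma)\le2h\big(R_j(I)+2\big)=2h\big(X_j(I)+2\big)+\gamma|I|/2.\qquad∎$$

#### A.5.4 From Loss to Backlog

**Lemma 4.** *In every slot, $\Phi_{t+1}\le\Phi_t+3\sqrt H$. If $\Phi_t\ge h_J$ and slot $t$ is played at a level $j\le J$, then $\Phi_{t+1}\le\Phi_t+\ell_t+\gamma_J/4$.*

*Proof.* Put $\Delta=Q_{t+1}-Q_t$. Coordinatewise, $0\le q_{t+1}\le|q_t+\Delta|$, so $\Phi_{t+1}\le\|q_t+\Delta\|$. This gives the first claim. In the second case $w_t=q_t/\Phi_t$ and $\ell_t=\langle w_t,\Delta\rangle$. Therefore
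$$\Phi_{t+1}\le\sqrt{\Phi_t^2+2\Phi_t\ell_t+9H}\le\Phi_t+\ell_t+\frac{9H}{2h_J}\le\Phi_t+\ell_t+\frac{\gamma_J}4.\qquad∎$$

### A.6 Lower Bound for Rate Adaptation

**Step 1 (Network and channels).** Put
$$K'=\lfloor K/M\rfloor,\qquad m=\Big\lfloor\frac M{32\varepsilon}\Big\rfloor\ge16,\qquad \alpha=\frac1{8m},\qquad L=\Big\lfloor\frac{K'm^3}{16}\Big\rfloor .$$
Since $K'\ge K/(2M)$ and $m\ge M/(64\varepsilon)$, we have $L\ge K'm^3/32\ge2^{-24}H/\varepsilon^3$.

All links drain one queue. Form $M$ groups of $K'$ links, and allow at most one active link per group. Any leftover links join the first group, have capacity zero, and play no further role. Capacities are independent across links and slots.

Let $\rho_i=\frac12+\frac i{2m}$ for $0\le i\le m$. The *base law* is supported on $\{0,\rho_0,\dots,\rho_m\}$ and has $\mathbb P(C\ge\rho_i)=1/(4\rho_i)$. Under it, every rate has throughput at most $1/4$. Its mass at $\rho_{i-1}$ is $1/(8m\rho_{i-1}\rho_i)\ge\alpha$.

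A *cell* is a pair consisting of a link and an interval $(\rho_{i-1},\rho_i]$ with $1\le i\le m$. Each group has $K'm$ cells. To make a cell *special*, move mass $\alpha$ from $\rho_{i-1}$ to $\rho_i$ on its link. This raises the success probability by $\alpha$ for rates in that cell and changes no other success probability. Rates in the cell then have throughput at most $1/4+\alpha$, and the rate $\rho_i$ has throughput at least $1/4+\alpha/2$.

Let $A_t=M(1+\alpha)/4$ in every slot. With one special cell in each group, Assumption 1 holds with $\xi_t=0$, because $M\alpha/4\ge\varepsilon$.

**Step 2 (One period).** Divide time into periods of $L$ slots. In each period, draw the special cell of each group independently and uniformly. Fix a period and a group, and condition on the past and on the special cells of the other groups.

Let $T_c$ count the plays of cell $c$ in this period. Let $\mathbb E_c$ refer to the case where $c$ is special, and $\mathbb E_0$ to the case where this group has no special cell. The success probability in cell $c$ lies in $[1/4,1/2]$ in both cases. One play of $c$ therefore contributes at most $16\alpha^2/3\le8\alpha^2$ to the Kullback–Leibler divergence, and other plays contribute nothing. The chain rule and Pinsker's inequality give
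$$\mathbb E_cT_c\le\mathbb E_0T_c+2\alpha L\sqrt{\mathbb E_0T_c}.$$
Average over $c$, and use $\sum_cT_c\le L$ and Jensen's inequality:
$$\frac1{K'm}\sum_c\mathbb E_cT_c\le\frac L{K'm}+2\alpha L\sqrt{\frac L{K'm}}\le\frac L{16}+\frac L{16}=\frac L8 .$$
The expected service offered by all groups in one period is thus at most $ML(1/4+\alpha/8)$. The arrivals exceed this by at least $ML\alpha/8\ge\varepsilon L/2$.

**Step 3 (Fixing the environment).** The backlog is at least the total arrivals minus the total offered service. Averaged over the special cells, $\mathbb EQ_{iL+1}\ge\varepsilon iL/2$ for every $i\ge1$.

For $i=1$, some fixed choice of cells attains this bound. Keeping those cells forever gives an i.i.d. environment and proves (a).

For (b), note that $Q_t/t\le M$. By the reverse Fatou lemma, some fixed sequence of special cells has $\limsup_i\mathbb EQ_{iL+1}/(iL)\ge\varepsilon/2$. Its changepoints are at least $L$ slots apart. ∎
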